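\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\Csep}{\mathrm{C}_{\mathrm{sep}}}
\newcommand{\Ctr}{\mathrm{C}_{\mathrm{tr}}}
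\newcommand{\dH}{d^{\mathrm{H}}}
\newcommand{\drk}{d^{\mathrm{rk}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{\textbf{The Cost of Separability in Networks\\ with Restricted Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a separate design, one inner (network) code must work with all outer codes that are good for a given metric. This paper studies the rate of such designs against an adversary who corrupts up to $t\ge1$ edges from a prescribed set containing the source edges. We allow every homogeneous metric, that is, every metric with a transitive isometry group. For each number of source edges, we construct one sequence of metrics that is asymptotically optimal among homogeneous metrics for all networks at once. For simple 2-level networks in which only the source edges are vulnerable, we compute the optimal asymptotic rate in closed form. It is at least half of the capacity, and this constant is sharp, whereas translation-invariant metrics can lose an unbounded factor. We also answer a question of Hojny, K\i l\i\c{c}, Kurz and Ravagnani on the Hamming metric. A single-terminal network of positive capacity is separable for this metric exactly when its min-cut equals the number of source edges. With two terminals, it is undecidable whether separability holds over some alphabet.
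\end{abstract}

\section{Introduction}

Network coding~\cite{ACLY} lets the vertices of a network compute on the packets they relay, and network error correction~\cite{YC} protects these packets from an omniscient adversary. When every edge is vulnerable, the two tasks can be treated independently. The vertices use a linear code, the source uses any code of sufficiently large rank distance, and no rate is lost over suitable large alphabets~\cite{SKK}.

Adversaries confined to part of the network behave differently~\cite{RK,BR,BKR}. In the codes that achieve capacity, intermediate vertices typically decode part of the outer code, so they must know it; see also~\cite{Kurz,CMRS,HKKR}. Similar effects occur with unequal link capacities~\cite{KHEA} and with adversarial vertices~\cite{KTT}.

Hojny, K\i l\i\c{c}, Kurz and Ravagnani~\cite{HKKR} identify the need for joint design as a central obstacle in the subject. They formalize its absence as \textit{separability} with respect to a metric, examine two networks for the Hamming and rank metrics, and ask for a criterion in the Hamming case. Their examples leave a more basic question open. Is joint design really necessary, or are these two metrics just unsuited to restricted adversaries? If it is necessary, how much rate does it buy?

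This paper addresses both the criterion and the basic question. We assume that the $n$ source edges are vulnerable, and we consider all metrics whose isometry group is transitive on the input words. We call the supremum of the rates of separate designs, over these metrics and all alphabets, the \textit{separable capacity}. Our first main result, Theorem~\ref{thm:universal}, says that the metric need not be adapted to the network. One sequence of metrics, depending only on $n$, approaches the separable capacity of every network with $n$ source edges.

Our second main result, Theorem~\ref{thm:main}, evaluates the separable capacity of every simple 2-level network in which only the source edges are vulnerable. Suppose that the $i$th intermediate vertex has $a_i$ incoming and $b_i$ outgoing edges, and put $\beta_i=\min\{1,b_i/a_i\}$. Against $t$ errors, the separable capacity is
\[
\min_{s}\ \sum_i \min\bigl\{a_i-s_i,\ \beta_i\bigl(a_i-\lfloor s_i/2\rfloor\bigr)\bigr\},
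\]
where $s$ ranges over the integer vectors with $0\le s_i\le a_i$ and $\sum_i s_i\le 2t$. For translation-invariant metrics the corresponding value is $\min_s\sum_i\beta_i(a_i-s_i)$. Among the five families of~\cite{BKR}, separation is thus asymptotically free for Families B, C and D, although the Hamming and rank metrics fall short on all three. For Family E with $t\ge2$, joint design beats every homogeneous metric over large alphabets. On none of these 2-level networks does joint design exceed twice the separable capacity.

The constructions use two earlier ideas. The first is the method of Gargano, K\"orner and Vaccaro for serving several zero-error channels with one code~\cite{GKV}; see~\cite{Sim,ST} for versions about colorings. The second is the geometry of antipodal points used by Alon, Moitra and Sudakov to decompose dense graphs into induced matchings~\cite{AMS}. Here it lets a vertex check one packet against another without knowing how the outer code relates them. Polytope codes~\cite{KTT,FKW} also use pairwise comparisons, but they rely on linear relations that hold for all transmitted words. Relays that do not know the codebook have been studied under random noise since~\cite{SSSK}.

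Section~\ref{sec:model} fixes the model. Section~\ref{sec:hamming} treats the Hamming and rank metrics, and Section~\ref{sec:tr} treats all translation-invariant metrics. The universal metric is built in Section~\ref{sec:universal}, and the formula above is proved in Section~\ref{sec:two}. Section~\ref{sec:concl} lists two open questions.

\section{Problem Statement and Communication Model}
\label{sec:model}

We use the model of~\cite{BKR,HKKR}, with notation that records which edges are attacked.

\begin{definition}
A \textbf{network} $\mN=(\mV,\mE,S,\bT)$ is a finite directed acyclic multigraph with a \textbf{source} $S$ that has no incoming edges and a nonempty set $\bT\not\ni S$ of \textbf{terminals} that have no outgoing edges. Every vertex lies on a path from $S$ to a terminal. Each edge carries one symbol from a finite \textbf{alphabet} $\mA$ with $|\mA|\ge2$. A \textbf{network code} $\mF$ assigns a function $\mF_V\colon\mA^{\inn(V)}\to\mA^{\out(V)}$ to each vertex $V\notin\{S\}\cup\bT$.
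\end{definition}

\begin{notation}
We identify the set $\mU_S=\out(S)$ of source edges with $[n]=\{1,\dots,n\}$. The smallest size of an edge-cut between $S$ and a terminal is $\mu$, so $\mu\le n$. The adversary may overwrite up to $t$ edges of a set $\mU$ of \textbf{vulnerable} edges. Throughout the paper,
\[
t\ge1\qquad\text{and}\qquad \mU_S\subseteq\mU\subseteq\mE .
\]
Given $\mF$, we write $f_T(x)$ for the word received by $T\in\bT$ when $x\in\mA^n$ is sent and no error occurs.
\end{notation}

\begin{definition}
A \textbf{scenario} is a triple $\omega=(T,E,E')$, where $T\in\bT$ and $E,E'\subseteq\mU$ have size at most $t$. Given $\mF$, we write $x\to_\omega x'$ if $T$ can receive the same word in two runs, one with input $x$ and errors confined to $E$, the other with input $x'$ and errors confined to $E'$. Distinct words are \textbf{confusable} if this holds for some $\omega$. An (\textbf{outer}) \textbf{code} is a nonempty set $\mC\subseteq\mA^n$, and it is \textbf{unambiguous} if it has no confusable pair. The \textbf{capacity} $\CC_1(\mN,\mA,\mU,t)$ is the largest $\log_{|\mA|}|\mC|$ over all $\mF$ and all unambiguous $\mC$.
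\end{definition}

A code \textbf{corrects $t$ errors} for a metric $d$ on $\mA^n$ if the balls of radius $t$ around its words are disjoint.

\begin{definition}[see~\cite{HKKR}]
\label{def:sep}
The tuple $(\mN,\mA,\mU,t)$ is \textbf{separable} with respect to $d$ if there is one network code for which all codes of size $|\mA|^{\CC_1(\mN,\mA,\mU,t)}$ that correct $t$ errors are unambiguous. To avoid a vacuous condition, we also require that at least one such code exists.
\end{definition}

The next definition measures how far a network is from being separable. A metric on $\mA^n$ is \textbf{homogeneous} if its isometry group is transitive on $\mA^n$. It is \textbf{translation-invariant} if $\mA$ is an abelian group and $d(x,x')$ depends only on $x-x'$. Translation-invariant metrics are homogeneous. They include the Hamming metric $\dH$ and the rank metric $\drk$ on $\F_{q^m}^n$, for which $\drk(x,x')$ is the dimension of the $\F_q$-span of the entries of $x-x'$.

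\begin{definition}
\label{def:rates}
Let $d$ be a metric on $\mA^n$ and let $\delta>0$. A network code \textbf{supports} $\delta$ if no two words at distance at least $\delta$ are confusable. We let $\CC_d(\mN,\mA,\mU,t)$ be the largest $\log_{|\mA|}|\mC|$, where $\mC$ has minimum distance at least $\delta$ and $\delta$ is supported by some network code. The \textbf{separable capacity} $\Csep(\mN,\mU,t)$ is the supremum of $\CC_d$ over all alphabets and all homogeneous metrics. The supremum over all alphabets and all translation-invariant metrics is $\Ctr(\mN,\mU,t)$.
\end{definition}

We omit arguments that are clear from the context.

\begin{remark}
\label{rem:link}
Some symmetry has to be imposed on $d$. Otherwise one could give distance $2$ to the pairs inside one optimal code and distance $1$ to all other pairs, which only renames a joint design.

The two definitions are related as follows. Suppose that $(\mN,\mA,\mU,t)$ is separable with respect to $d$. For $x\ne x'$, put $d'(x,x')=2$ if both words lie in one of the codes of Definition~\ref{def:sep}, and $d'(x,x')=1$ otherwise. Then $\CC_{d'}=\CC_1$, and every isometry of $d$ preserves $d'$. Hence $\CC_1\le\Csep$ if $d$ is homogeneous, and $\CC_1\le\Ctr$ if $d$ is translation-invariant.
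\end{remark}

Our upper bounds use the standard code--anticode inequality.

\begin{lemma}
\label{lem:anti}
Let $d$ be homogeneous, let $\mC$ have minimum distance at least $\delta$, and let $Q\subseteq\mA^n$ have diameter less than $\delta$. Then $|\mC|\,|Q|\le|\mA|^n$.
\end{lemma}
\begin{proof}
For a uniformly random isometry $g$, the number $|g(\mC)\cap Q|$ is at most $1$ and has mean $|\mC|\,|Q|/|\mA|^n$.
\end{proof}

\begin{remark}
\label{rem:alph}
A network code $\mF$ over $\mB$ extends to larger alphabets in two ways.
\begin{enumerate}
\item Applying $\mF$ letter by letter gives a network code $\mF^k$ over $\mB^k$. If $x\to_\omega x'$ for $\mF^k$, then the same relation holds for $\mF$ in each letter.
\item Let $\mA\supseteq\mB$ and let $\rho\colon\mA\to\mB$ fix $\mB$ pointwise. Let each vertex apply $\rho$ to its inputs and then act as in $\mF$. If $x\to_\omega x'$ for this code, then $\rho(x)\to_\omega\rho(x')$ for $\mF$, as one sees by applying $\rho$ to every edge in both runs.
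\end{enumerate}
Combining them with $|\mB|^k\le|\mA|<|\mB|^{k+1}$ gives $\CC_1(\mN,\mA,\mU,t)\ge\frac{k}{k+1}\CC_1(\mN,\mB,\mU,t)$. In particular, $\liminf_{|\mA|\to\infty}\CC_1\ge\Csep$.
\end{remark}

A network is \textbf{simple 2-level} if it has one terminal and all paths from $S$ to the terminal have length $2$. We denote it by $([a_1,\dots,a_r],[b_1,\dots,b_r])$, where the intermediate vertex $V_i$ has $a_i$ incoming and $b_i$ outgoing edges. We put
\[
\beta_i=\min\{1,b_i/a_i\},\qquad
\mS=\Bigl\{s\in\mathbb{Z}^r : 0\le s_i\le a_i,\ \sum_i s_i\le2t\Bigr\}.
\]
For these networks the Generalized Network Singleton Bound~\cite{RK,BKR} states that, for every alphabet,
\begin{equation}
\label{eq:singleton}
\CC_1(\mN,\mA,\mU_S,t)\le\Sigma:=\min_{s\in\mS}\sum_i\min\{a_i-s_i,\ b_i\}.
\end{equation}

\section{The Hamming and Rank Metrics}
\label{sec:hamming}

This section answers the second question of~\cite[Section~6]{HKKR}. Networks of capacity zero are trivially separable, so we concentrate on positive capacity.

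\subsection{A Criterion for Separability}

Definition~\ref{def:sep} only involves codes of one size, which is unknown in general. We first show that such codes realize many distances, whatever that size is.

\begin{lemma}
\label{lem:delta}
Let $M\ge2$. Let $\Delta$ be the set of nonzero Hamming distances that occur in codes in $\mA^n$ of size at least $M$ and minimum distance at least $2t+1$. If $\Delta\neq\emptyset$, then every integer in $[1,n]$ is within $2t$ of an element of $\Delta$, and every integer in $[2,n-1]$ is within $2t-1$ of one.
\end{lemma}
\begin{proof}
Extend one of these codes to a maximal one, and take a word $y$ at distance $n$ from one of its codewords. By maximality, some codeword is within distance $2t$ of $y$. Since $n\ge 2t+1$, this gives $\max\Delta\ge n-2t$.

Now let $k\in\Delta$ with $k>2t+1$. We claim that $\Delta$ meets $[k-2t-1,k-1]$. Suppose not, and take one of the codes with two words $c,c'$ at distance $k$. Each codeword is either \emph{far}, at distance at least $k$ from $c$, or \emph{near}, at distance at most $k-2t-2$ from $c$. Choose $i$ with $c_i\ne c_i'$, and interchange these two symbols in coordinate $i$ of all far codewords. Distances within each group are unchanged. Distances between the groups were at least $2t+2$ and drop by at most $1$. The new code shows that $k-1\in\Delta$, a contradiction.

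Thus $\min\Delta=2t+1$, and consecutive elements of $\Delta$ differ by at most $2t+1$. Both assertions follow.
\end{proof}

\begin{lemma}
\label{lem:nec}
Suppose that $\CC_1>0$ and that $\mF$ witnesses separability with respect to $\dH$. Let $T\in\bT$.
\begin{enumerate}
\item The map $f_T$ is injective.
\item If $\inn(T)\subseteq\mU$ and $\dH(f_T(y),f_T(y'))=1$, then $\dH(y,y')\in\{1,n\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\Delta$ with $M=|\mA|^{\CC_1}$. Since $\mU_S\subseteq\mU$, unambiguous codes have minimum distance at least $2t+1$, so $\Delta\ne\emptyset$. Hamming isometries are transitive on the pairs at a given distance. Hence every pair whose distance lies in $\Delta$ belongs to a code of size $M$ that corrects $t$ errors, and is not confusable.

Suppose that $f_T(y)=f_T(y')$ with $y\neq y'$. By Lemma~\ref{lem:delta}, we can change at most $t$ entries of each word to obtain $x,x'$ with $\dH(x,x')\in\Delta$. The adversary can undo these changes, so $x$ and $x'$ are confusable, a contradiction.

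In the second part, suppose that $2\le\dH(y,y')\le n-1$. Now it suffices to change $t-1$ entries of $y$ and $t$ entries of $y'$. The adversary undoes them and spends the remaining error on the edge where $f_T(y)$ and $f_T(y')$ differ. This is again a contradiction.
\end{proof}

\begin{theorem}
\label{thm:criterion}
Suppose that $\CC_1(\mN,\mA,\mU,t)>0$. In each of the following cases, $(\mN,\mA,\mU,t)$ is separable with respect to $d$ if and only if $\mu=n$.
\begin{enumerate}
\item $d=\dH$ and $|\bT|=1$.
\item $d=\dH$, $\mU=\mU_S$, and $\mA=\F_q$ with $q\ge|\bT|$.
\item $d=\drk$ and $\mA=\F_{q^m}$ with $m\ge n$ and $q\ge|\bT|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mu=n$. In case 1, route the symbols along $n$ edge-disjoint paths, so that each error alters at most one of them. In cases 2 and 3 there is an $\F_q$-linear network code for which every $f_T$ is injective~\cite{Jaggi}. After inverting $f_T$, the terminal sees an error of Hamming weight at most $t$ in case 2, and of rank at most $t$ in case 3. So all codes that correct $t$ errors are unambiguous.

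Conversely, if every $f_T$ is injective then $\mu=n$. Lemma~\ref{lem:nec} therefore settles cases 1 and 2. In case 3, the classical Singleton bound gives $0<\CC_1\le n-2t$. The Gabidulin code~\cite{Gab} of dimension $n-2t$ has minimum rank distance $2t+1$. It contains Gabidulin codes of all smaller dimensions, and thus words of every rank from $2t+1$ to $n$. Rank isometries are transitive on the pairs at a given distance, so no two words at rank distance greater than $2t$ are confusable. Suppose that $f_T(y)=f_T(y')$ with $y_i\ne y_i'$. By changing $t$ other entries of $y$ and a further $t$ entries of $y'$, we can make $2t+1$ entries of the difference linearly independent over $\F_q$. The resulting words are confusable, a contradiction.
\end{proof}

\begin{remark}
Two statements in~\cite[Section~5]{HKKR} need adjusting. First, by case 3, a network of positive capacity with $\mU=\mE$ satisfies Definition~\ref{def:sep} for $\drk$ only if $\mu=n$. When $\mu<n$, the usual rank-metric scheme needs minimum distance $n-\mu+2t+1$, which Definition~\ref{def:rates} allows.

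Second, the network of~\cite[Proposition~5.4]{HKKR} is in fact separable with respect to $\dH$. Let $V_1$ and $V_3$ copy their inputs, and let $V_2$ forward $e_2,e_5$ to $T_1$ and $e_2,e_4$ to $T_2$. Each terminal then receives the three symbols along edge-disjoint paths. The phenomenon that this example was meant to show does occur, by Theorem~\ref{thm:undec} below.
\end{remark}

Even in the more flexible sense of Definition~\ref{def:rates}, the two metrics gain nothing from the restriction on the adversary.

\begin{proposition}
\label{prop:classical}
Let $\mA=\F_{q^m}$ with $m\ge n$, and let $d\in\{\dH,\drk\}$. Then $\CC_d\le\max\{0,\mu-2t\}$, with equality if $|\bT|=1$.
\end{proposition}
\begin{proof}
Let $\mF$ support $\delta$. We may assume that $\delta$ is an integer with $\delta\le n$. Some $f_T$ has a fiber of size at least $|\mA|^{n-\mu}$. This fiber contains words $y,y'$ with $\drk(y,y')\ge n-\mu$. That is trivial for $\mu=n$, and otherwise follows from Lemma~\ref{lem:anti} applied to a Gabidulin code of dimension $\mu+1$. Changing at most $t$ entries of each word gives a confusable pair whose rank distance, and hence Hamming distance, is at least $\min\{n,n-\mu+2t\}$. So $\delta>n-\mu+2t$, and the Singleton bound gives the inequality. With one terminal, routing $\mu$ symbols supports $n-\mu+2t+1$, and Gabidulin codes give equality.
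\end{proof}

\subsection{Several Terminals}

The first case of Theorem~\ref{thm:criterion} has no algorithmic analogue for two terminals.

\begin{theorem}
\label{thm:undec}
Fix $t\ge1$. Given $\mN$ and $\mU$, it is undecidable whether there is an alphabet $\mA$ such that $(\mN,\mA,\mU,t)$ is separable with respect to $\dH$. This remains true under either one of the restrictions $\mU=\mE$ and $|\bT|=2$.
\end{theorem}
\begin{proof}
A multiple-unicast instance is a directed acyclic multigraph with marked vertices $S_1,\dots,S_k,R_1,\dots,R_k$. It is \emph{solvable} over $\mA$ if, with one symbol per edge and no errors, coding lets each $R_i$ recover a symbol $X_i$ given to $S_i$. Solvability over some alphabet is undecidable, by~\cite[Theorem~22]{Li} and~\cite{DZ}. We may assume that each $R_i$ is reachable from $S_i$. Deleting useless vertices and adding disjoint pairs joined by an edge, we may also assume that every vertex lies on a path from some $S_i$ to some $R_j$, and that $k\ge2t+2$. We construct two networks, each of which is separable over $\mA$ exactly when the instance is solvable over $\mA$.

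In both networks, each terminal $T$ has exactly $n$ incoming edges, all vulnerable. At least $2t+1$ of them are \emph{direct}, meaning that they start at distinct vertices whose only input is a source edge. A repetition code shows that $\CC_1>0$. Suppose that $\mF$ witnesses separability. By Lemma~\ref{lem:nec}, $f_T$ is a bijection, so each direct edge carries a permutation of its source symbol. Thus $\dH(f_T(y),f_T(y'))=1$ forces $\dH(y,y')<n$, and then $\dH(y,y')=1$ by the same lemma. Hence $f_T$ is an automorphism of the Hamming graph. These automorphisms permute the coordinates and the symbols in each coordinate, so
\begin{equation}
\label{eq:rigid}
\text{the $n$ edges into $T$ carry permutations of the $n$ distinct source symbols.}
\end{equation}

\emph{All edges vulnerable.} Let $n=k$. Add edges $S\to U_i\to S_i$, edges $R_i\to T_i$, and edges $U_j\to T_i$ for $j\ne i$. If the network is separable, then by~\eqref{eq:rigid} the edge $R_i\to T_i$ determines $X_i$, and the instance is solvable. Conversely, use a solution and let each $U_j$ copy its input. If $y$ is the word that arrives at $U_1,\dots,U_k$, then $T_i$ receives $y$ unless further errors occur. An error on $U_j\to T_i$ affects only that edge. All other further errors can affect $T_i$ only through $R_i\to T_i$. So $T_i$ receives a word within distance $t$ of the input.

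\emph{Two terminals.} We adapt the butterfly gadget of~\cite{KATW}. Let $n=2k$, and let the source send $X_i$ to $U_i$ and $Y_i$ to $U_i'$. For each $i$, add the edges
\[
U_i\to S_i,\quad U_i\to G_i,\quad U_i'\to G_i,\quad G_i\to G_i',\quad G_i'\to P_i,\quad G_i'\to Q_i,\quad U_i'\to P_i,\quad R_i\to Q_i .
\]
The terminal $T_1$ receives an edge from every $U_i'$ and $P_i$, and $T_2$ receives an edge from every $U_i$ and $Q_i$. Let $\mU=\mU_S\cup\inn(T_1)\cup\inn(T_2)$. If the instance is solvable, identify $\mA$ with a cyclic group and send $X_i+Y_i$ through $G_i\to G_i'$. Then $P_i$ can output $X_i$ and $Q_i$ can output $Y_i$. Each error alters at most one symbol at each terminal, so the network is separable.

Conversely, assume separability. Let $g_i(X_i,Y_i)$ be the symbol on $G_i\to G_i'$, and let $o_i(X)$ be the symbol on $R_i\to Q_i$. By~\eqref{eq:rigid}, the output of $P_i$ is a permutation of some $X_j$. It depends only on $X_i$ and $Y_i$, so $j=i$. Likewise the output of $Q_i$ is a permutation of $Y_i$. Hence $g_i$ is bijective in each argument. If $o_i(X)=o_i(X')$, choose $Y_i,Y_i'$ with $g_i(X_i,Y_i)=g_i(X_i',Y_i')$. Then $Q_i$ has the same inputs in both cases, so $Y_i=Y_i'$, and therefore $X_i=X_i'$. Thus $R_i$ can recover $X_i$.
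\end{proof}

\section{Translation-Invariant Metrics}
\label{sec:tr}

Other translation-invariant metrics can exploit the restriction on the adversary. When there is one terminal and only the source edges are vulnerable, their best rate is given by a robust flow problem of the kind studied in~\cite{ACN}. Let $W\subseteq[0,1]^n$ be the set of restrictions to $\mU_S$ of the real flows from $S$ to the terminal, with unit capacity on every edge.

\begin{theorem}
\label{thm:tr}
If $\mN$ has one terminal, then
\[
\Ctr(\mN,\mU_S,t)=\max_{w\in W}\ \min_{Z\subseteq[n],\,|Z|\le2t}\ \sum_{e\in[n]\setminus Z}w_e .
\]
For infinitely many alphabets, this value is attained by a metric and a network code for which all codes that correct $t$ errors are unambiguous.
\end{theorem}
\begin{proof}
Denote the right-hand side by $\varphi$, and take logarithms to base $|\mA|$. Let $d$ be translation-invariant, let $\mF$ support $\delta$, and let $\mC$ have minimum distance at least $\delta$. Let $X$ be uniform on $\mA^n$ and put $Y=f_T(X)$.

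Fix $Z$ with $|Z|\le2t$ and put $K=[n]\setminus Z$. Given a fiber of $f_T$, let $Q$ be the set of words that agree on $K$ with some word of the fiber. A difference of two words of $Q$ has the form $(y+z)-(y'+z')$, where $y,y'$ lie in the fiber and $z,z'$ have Hamming weight at most $t$. The words $y+z$ and $y'+z'$ are equal or confusable, so $Q$ has diameter less than $\delta$. By Lemma~\ref{lem:anti}, the projection of the fiber to $K$ has at most $|\mA|^{|K|}/|\mC|$ elements. Therefore
\[
\log|\mC|\le |K|-H(X_K\mid Y)=I(X_K;Y).
\]
Put $w_e=I(X_e;Y\mid X_1,\dots,X_{e-1})\in[0,1]$. The coordinates of $X$ are independent, so $I(X_e;Y\mid X_J)$ is nondecreasing in the set $J\not\ni e$. For every $K\subseteq[n]$, the chain rule now gives
\[
I(X_K;Y)\le\sum_{e\in K}w_e,\qquad \sum_{e\notin K}w_e\le H(Y\mid X_K).
\]
By the first inequality, $\log|\mC|\le\varphi$ will follow from $w\in W$. Give each source edge $e$ capacity $w_e$ and every other edge capacity $1$. If an edge-cut consists of a set $K$ of source edges and $k$ other edges, then $H(Y\mid X_K)\le k$. By the second inequality, the cut has capacity at least $\sum_e w_e$. The max-flow min-cut theorem yields a flow that saturates the source edges, so $w\in W$.

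For the reverse inequality, note that $\varphi$ is the value of a rational linear program. Take an optimal rational flow, with restriction $w$ and common denominator $\ell$. Let $\mA=\F_p^\ell$ for any prime $p\ge n\ell$. A path decomposition of the flow lets us route the first $\ell w_e$ coordinates of each source symbol $x_e$ to the terminal. For $x\ne x'$, let $d(x,x')$ be the number of source edges on which the routed coordinates differ, or $1$ if there are none. This is a translation-invariant metric, and confusable words have distance at most $2t$. Two words at distance at most $2t$ are both within distance $t$ of some word, so a code corrects $t$ errors exactly when its minimum distance exceeds $2t$.

Place a Reed--Solomon code of dimension $\ell\varphi$ on the routed coordinates, and zeros elsewhere. Two distinct codewords agree in fewer than $\ell\varphi$ routed coordinates. At least $\ell\varphi$ routed coordinates lie outside any $2t$ source edges, so the minimum distance exceeds $2t$.
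\end{proof}

In a simple 2-level network, the function of $w$ being maximized is concave, nondecreasing, and invariant under permutations of parallel edges. It is therefore optimal to take $w_e=\beta_i$ for all $e\in\inn(V_i)$, which gives
\begin{equation}
\label{eq:tr}
\Ctr(\mN,\mU_S,t)=\min_{s\in\mS}\sum_i\beta_i(a_i-s_i).
\end{equation}

\section{A Universal Metric}
\label{sec:universal}

In this section the network and the set $\mU\supseteq\mU_S$ are arbitrary. We show that the separable capacity can be computed one scenario at a time, and that it is approached by metrics that depend only on $n$ and the alphabet.

\begin{definition}
Let $\mF$ be a network code over $\mB$. A coloring of $\mB^n$ \textbf{resolves} a scenario $\omega$ if there are no distinct words $x,x'$ of the same color with $x\to_\omega x'$. Let $\chi(\mF)$ be the least $K$ such that every scenario is resolved by some coloring with at most $K$ colors. The coloring may depend on the scenario. We put
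\[
\Gamma(\mN,\mU,t)=\sup_{\mB,\mF}\ \bigl(n-\log_{|\mB|}\chi(\mF)\bigr).
\]
\end{definition}

\begin{lemma}
\label{lem:cover}
We have $\Csep\le\Gamma$.
\end{lemma}
\begin{proof}
Let $d$ be a homogeneous metric on $\mA^n$, let $\mF$ support $\delta$, and let $\mC$ have minimum distance at least $\delta$. For independent uniformly random isometries $g_1,\dots,g_k$, the code $g_1(\mC)\times\dots\times g_k(\mC)$ is unambiguous for $\mF^k$. It contains any given word with probability $\pi=(|\mC|/|\mA|^n)^k$. Take $K=\lfloor \pi^{-1}kn\ln|\mA|\rfloor+1$ independent codes of this kind. The expected number of uncovered words is at most $|\mA|^{kn}e^{-\pi K}<1$, so some choice covers all words. Coloring each word by a code that contains it resolves every scenario. Hence $\Gamma\ge n-k^{-1}\log_{|\mA|}K$, which tends to $\log_{|\mA|}|\mC|$ as $k\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:binary}
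For every $\varepsilon>0$ and all large $\ell$, there is a network code $\mF$ over $\F_2^\ell$ with $\log_2\chi(\mF)\le(n-\Gamma+\varepsilon)\ell$.
\end{lemma}
\begin{proof}
Choose $\mF_0$ over $\mB$ with $\log_{|\mB|}\chi(\mF_0)\le n-\Gamma+\varepsilon/2$, and choose $k$ with $|\mB|^k\le2^\ell<|\mB|^{k+1}$. Identify $\mB^k$ with a subset of $\F_2^\ell$. Let $\rho\colon\F_2^\ell\to\mB^k$ fix this subset pointwise and have fibers of size at most $|\mB|$. Extend $\mF_0^k$ as in Remark~\ref{rem:alph}. Given a scenario, take a coloring that resolves it for $\mF_0$. Color $x$ by the colors of the $k$ letters of $\rho(x)$ and by the position of each $x_e$ in its fiber. This resolves the scenario with at most $\chi(\mF_0)^k|\mB|^n$ colors, which is enough for large $\ell$.
\end{proof}

\begin{lemma}
\label{lem:paths}
If $\Gamma>0$, then for each terminal $T$ there are $2t+1$ paths from $S$ to $T$, no two of which share a vulnerable edge.
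\end{lemma}
\begin{proof}
Otherwise, the max-flow min-cut theorem gives an edge-cut between $S$ and $T$ made of at most $2t$ vulnerable edges. Split it into disjoint sets $E,E'$ of size at most $t$. For any network code and any inputs $x,x'$, carry out the two runs together in topological order. On an edge of $E$, give the first run the symbol of the second. On an edge of $E'$, do the opposite. The runs agree on the cut, so $x\to_{(T,E,E')}x'$. Thus all words need different colors, and $\Gamma=0$.
\end{proof}

We now merge all colorings into one. The construction is an additive variant of the method of~\cite{GKV}, arranged so that it also yields a bijection.

Let $\ell,L\ge1$, let $\mX=(\F_2^\ell)^n=\F_2^{n\ell}$, and let $c_1,\dots,c_M$ be the list of \emph{all} maps $\mX\to\mX$. Put $\Lambda=\{1,\dots,L\}^M$ and $\overline\Lambda=\{0,\dots,L\}^M$, and let $\mathbf{e}_1,\dots,\mathbf{e}_M$ be the unit vectors of $\mathbb{Z}^M$. For $x\in\mX^\Lambda$ and $p\in\overline\Lambda$, define
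\[
\sigma_p(x)=x_p+\sum_{j=1}^M c_j(x_{p+\mathbf{e}_j})\in\mX,
\]
where every term whose index lies outside $\Lambda$ is omitted. We write $[y]_\kappa$ for the first $\kappa$ bits of $y\in\mX$.

\begin{lemma}
\label{lem:merge}
The following hold.
\begin{enumerate}
\item The map $x\mapsto(\sigma_p(x))_{p\in\Lambda}$ is a bijection of $\mX^\Lambda$.
\item Suppose that $x\ne x'$ and $[\sigma_p(x)]_\kappa=[\sigma_p(x')]_\kappa$ for all $p\in\overline\Lambda$. Then for every $j$ there is $v\in\Lambda$ with $x_v\ne x_v'$ and $[c_j(x_v)]_\kappa=[c_j(x_v')]_\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, solve for the $x_p$ in decreasing order of the coordinate sum of $p$. For the second, choose $v$ with $x_v\neq x_v'$ whose $j$th coordinate is as small as possible, and put $p=v-\mathbf{e}_j\in\overline\Lambda$. The points $p$ and $p+\mathbf{e}_i$, for $i\ne j$, have a smaller $j$th coordinate than $v$. Their terms are therefore the same for $x$ and $x'$, and $\sigma_p(x)-\sigma_p(x')=c_j(x_v)-c_j(x_v')$.
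\end{proof}

The boundary values $(\sigma_p(x))_{p\in\overline\Lambda\setminus\Lambda}$ occupy $h=n\ell\bigl((L+1)^M-L^M\bigr)$ bits. Given $m$ and $\ell$, let $L$ be the largest positive integer with $\ell L^M+\ell h\le m$, if there is one. For fixed $\ell$ we have $\ell L^M/m\to1$ as $m\to\infty$. For large $m$, let $\ell$ be the largest integer for which $L$ exists and $\ell L^M\ge(1-1/\ell)m$. With this choice,
\begin{equation}
\label{eq:param}
\ell\to\infty\quad\text{and}\quad \ell L^M/m\to1\qquad\text{as } m\to\infty .
\end{equation}

Split each symbol of $\mA=\F_2^m$ into a \textbf{body} in $(\F_2^\ell)^\Lambda$ and a \textbf{header} of $m-\ell L^M\ge\ell h$ bits. A word of $\mA^n$ then has the form $u=(x,\gamma_1,\dots,\gamma_n)$, with $x\in\mX^\Lambda$ and headers $\gamma_e$. Let $\tau(x)$ be the string of boundary values, followed by zeros up to the length of a header. By Lemma~\ref{lem:merge},
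\[
\Phi(u)=\bigl((\sigma_p(x))_{p\in\Lambda},\ \gamma_1+\tau(x),\dots,\gamma_n+\tau(x)\bigr)
\]
is a bijection of $\mA^n$. For $0\le\kappa\le n\ell$, let $\mathcal{W}_\kappa$ be the subspace of words with zero headers and with $[x_p]_\kappa=0$ for all $p\in\Lambda$. These subspaces form a chain $\mathcal{W}_0\supset\dots\supset\mathcal{W}_{n\ell}=\{0\}$.

\begin{definition}
\label{def:dm}
For distinct $u,u'\in(\F_2^m)^n$, we put $d_m(u,u)=0$ and
\[
d_m(u,u')=n\ell+\bigl|\{\kappa:\Phi(u)-\Phi(u')\in\mathcal{W}_\kappa\}\bigr| .
\]
\end{definition}

The nonzero values of $d_m$ lie in $[n\ell,2n\ell]$, so $d_m$ is a metric. It is homogeneous, since all maps $u\mapsto\Phi^{-1}(\Phi(u)+z)$ are isometries. It depends only on $n$ and $m$.

\begin{theorem}
\label{thm:universal}
For every network $\mN$ with $n$ source edges, every $\mU\supseteq\mU_S$ and every $t\ge1$,
\[
\lim_{m\to\infty}\CC_{d_m}(\mN,\F_2^m,\mU,t)=\Csep(\mN,\mU,t)=\Gamma(\mN,\mU,t).
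\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cover} we have $0\le\CC_{d_m}\le\Csep\le\Gamma$. We may therefore assume that $\Gamma>0$. Fix $0<\varepsilon<\Gamma$ and take $m$ large. Let $\mF$ be given by Lemma~\ref{lem:binary}, and put $\kappa=\lceil(n-\Gamma+\varepsilon)\ell\rceil\le n\ell$, so that $\chi(\mF)\le2^\kappa$.

We define a network code over $\F_2^m$. On the bodies it applies $\mF$ letter by letter. For the headers, fix the $(2t+1)|\bT|$ paths of Lemma~\ref{lem:paths}. A header has room for $\ell$ slots of $h$ bits, so for large $m$ each path can have its own slot. Along each path we forward, in that slot, the first $h$ header bits of its first edge.

We claim that this network code supports $\delta=n\ell+\kappa+1$. Suppose that $u=(x,\gamma_1,\dots,\gamma_n)$ and $u'=(x',\gamma_1',\dots,\gamma_n')$ satisfy $d_m(u,u')\ge\delta$ and $u\to_\omega u'$, where $\omega=(T,E,E')$. Then $u\neq u'$ and $\Phi(u)-\Phi(u')\in\mathcal{W}_\kappa$. In particular, $\gamma_e+\tau(x)=\gamma_e'+\tau(x')$ for all $e$. One of the paths to $T$ avoids $E\cup E'$. If $e$ is its first edge, then $\gamma_e$ and $\gamma_e'$ agree in their first $h$ bits, and so $\tau(x)=\tau(x')$. It follows that all headers agree, that $x\ne x'$, and that $[\sigma_p(x)]_\kappa=[\sigma_p(x')]_\kappa$ for all $p\in\overline\Lambda$.

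Since $\chi(\mF)\le2^\kappa$ and our list contains all maps, there is an index $j$ such that the coloring $y\mapsto[c_j(y)]_\kappa$ resolves $\omega$ for $\mF$. Lemma~\ref{lem:merge} gives $v$ such that $x_v$ and $x_v'$ are distinct and have the same color. But $x_v\to_\omega x_v'$, because the bodies are processed letter by letter. This contradiction proves the claim.

The code $\Phi^{-1}(\mathcal{W}_\kappa)$ has minimum distance at least $\delta$ and rate $(n\ell-\kappa)L^M/m$. By~\eqref{eq:param}, this tends to $\Gamma-\varepsilon$.
\end{proof}

\begin{remark}
The separable capacity can also be described without metrics. It is the supremum of $n-\log_{|\mA|}K$ over all partitions of an input space $\mA^n$ into $K$ codes that are unambiguous for one network code. Indeed, such a partition resolves every scenario, and the preimages under $\Phi$ of the cosets of $\mathcal{W}_\kappa$ form such a partition.
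\end{remark}

\section{Separable Capacity of Simple 2-Level Networks}
\label{sec:two}

In this section $\mN=([a_1,\dots,a_r],[b_1,\dots,b_r])$ and $\mU=\mU_S$. We put
\[
g_i(k)=\min\bigl\{a_i-k,\ \beta_i(a_i-\lfloor k/2\rfloor)\bigr\},\qquad G=\min_{s\in\mS}\sum_i g_i(s_i).
\]
We prove the two inequalities in $\Csep=G$ separately. For the upper bound we use the following consequence of Shearer's inequality~\cite{CGFS}. If $Y\subseteq\mA^a$ is nonempty and $0\le j<a$, then deleting some $j$ coordinates leaves a projection of $Y$ of size at least $|Y|^{1-j/a}$.

\begin{lemma}
\label{lem:upper}
We have $\CC_d\le G$ for every alphabet $\mA$ and every homogeneous metric $d$ on $\mA^n$.
\end{lemma}
\begin{proof}
Let $\mF$ support $\delta$, fix $s\in\mS$, and take logarithms to base $|\mA|$. We construct sets $Q_i\subseteq\mA^{\inn(V_i)}$ with $\log|Q_i|\ge a_i-g_i(s_i)$.

Say that $V_i$ is of the first kind if $g_i(s_i)=a_i-s_i$. In this case choose $Z_i\subseteq\inn(V_i)$ of size $s_i$, and let $Q_i$ consist of all words with some fixed values outside $Z_i$.

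Otherwise $V_i$ is of the second kind, and $\beta_i=b_i/a_i<1$. The function $\mF_{V_i}$ has a fiber $Y_i$ with $\log|Y_i|\ge a_i-b_i$. Put $j_i=\lfloor s_i/2\rfloor$, and let $J_i$ be a set of $j_i$ coordinates given by Shearer's inequality. Let $Q_i$ consist of the words that agree outside $J_i$ with some word of $Y_i$. Then
\[
\log|Q_i|\ge j_i+(a_i-b_i)(1-j_i/a_i)=a_i-\beta_i(a_i-j_i)=a_i-g_i(s_i).
\]

Let $Z$ and $J$ be the unions of the $Z_i$ and of the $J_i$. Since $|Z|+2|J|\le2t$, we can split $Z$ into disjoint sets $D,D'$ of size at most $t-|J|$. Take distinct $x,x'\in Q=\prod_iQ_i$. When $x$ is sent, the adversary writes the symbols of $x'$ on $D$. When $x'$ is sent, it writes the symbols of $x$ on $D'$. In both runs, it uses $J_i$ to move the input of each vertex $V_i$ of the second kind into $Y_i$. Each run has at most $t$ errors, and every $V_i$ has the same output in the two runs. So $x$ and $x'$ are confusable, and $Q$ has diameter less than $\delta$. By Lemma~\ref{lem:anti}, every code of minimum distance at least $\delta$ has rate at most $\sum_ig_i(s_i)$.
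\end{proof}

For the lower bound, each vertex uses the data it has no room to forward as a check on the data it does forward. The check rests on the following fact, which is the geometric idea of~\cite[Section~2.1]{AMS}.

\begin{lemma}
\label{lem:sphere}
Let $y,z,y',z'\in\mathbb{R}^N$ satisfy $y+z=y'+z'$ and $\|y-z\|=\|y'-z'\|=\|y'-z\|$ in the Euclidean norm. Then $y=y'$ and $z=z'$.
\end{lemma}
\begin{proof}
After a translation, $z=-y$ and $z'=-y'$. Then $\|y\|=\|y'\|$ and $\|y+y'\|=2\|y\|$. The parallelogram law gives $\|y-y'\|^2=2\|y\|^2+2\|y'\|^2-\|y+y'\|^2=0$.
\end{proof}

\begin{lemma}
\label{lem:lower}
We have $\Gamma\ge G$.
\end{lemma}
\begin{proof}
Fix a common multiple $\ell$ of the $a_i$, and let $N$ be large. Put $P=\{1,\dots,N\}^N$. The squared distance between two points of $P$ lies in $\{0,\dots,N^3-1\}$. We use the alphabet
\[
\mB=P^\ell\times H,\qquad H=\{0,\dots,N^3-1\}^{(n\ell)^2}.
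\]
A symbol thus has $\ell$ \emph{positions}, each holding a point of $P$, and a \emph{check field}. The vertex $V_i$ forwards the points in the first $\beta_i\ell$ positions of each incoming edge and drops the others. This is possible because $\beta_i\ell$ is an integer and $a_i\beta_i\ell\le b_i\ell$. In the check field of one outgoing edge, $V_i$ lists the squared distances between all pairs of the $a_i\ell$ points it received. All other outputs are constant. Call this network code $\mF$.

Fix a scenario $\omega=(T,E,E')$, and call a source edge \emph{clean} if it lies outside $E\cup E'$. Suppose that $\inn(V_i)$ contains $j_i$ edges of $E\cap E'$, $z_i$ edges of the symmetric difference $E\triangle E'$, and $k_i=a_i-j_i-z_i$ clean edges. At $V_i$ we form $\ell\min\{\beta_iz_i,(1-\beta_i)k_i\}$ disjoint pairs $(u,v)$, where $u$ is a forwarded position on an edge of $E\triangle E'$ and $v$ is a dropped position on a clean edge. Call a position \emph{free} if it is paired, or if it is a forwarded position on a clean edge. The color of $x\in\mB^n$ consists of:
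\begin{enumerate}
\item all its check fields, and its points in all positions that are not free;
\item the values $x_u+x_v$ and $\|x_u-x_v\|^2$ for each pair $(u,v)$.
\end{enumerate}

We check that this coloring resolves $\omega$. Let $x,x'$ have the same color, with $x\to_\omega x'$. They agree in the forwarded positions of clean edges, since $T$ sees these unaltered in both runs. Consider a pair $(u,v)$. By symmetry, we may assume that $u$ lies on an edge of $E\setminus E'$. In the run with input $x'$ neither position is attacked, so $T$ sees the point $x_u'$ and the number $\|x_u'-x_v'\|^2$. It sees the same data in the run with input $x$. In that run the vertex must therefore have received $x_u'$ in position $u$, and it received $x_v$ in the clean position $v$. Hence $\|x_u'-x_v\|=\|x_u'-x_v'\|$. Lemma~\ref{lem:sphere} now gives $x_u=x_u'$ and $x_v=x_v'$. Everything else is recorded in the color, so $x=x'$.

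It remains to count the colors. Let $\nu$ be the number of pairs, and let $\lambda$ be the number of forwarded positions on clean edges. Each pair contributes at most $2^NN^3|P|$ possibilities. Since $|H|$ and $2^NN^3$ are $|P|^{o(1)}$ as $N\to\infty$, the number of colors is at most
\[
|H|^n\,|P|^{n\ell-\lambda-2\nu}\,\bigl(2^NN^3|P|\bigr)^\nu=|\mB|^{\,n-(\lambda+\nu)/\ell+o(1)} .
\]
Moreover,
\[
\frac{\lambda+\nu}{\ell}=\sum_i\Bigl(\beta_ik_i+\min\{\beta_iz_i,(1-\beta_i)k_i\}\Bigr)=\sum_i\min\{\beta_i(a_i-j_i),\ a_i-j_i-z_i\}.
\]
Put $s_i=\min\{a_i,2j_i+z_i\}$. Then $s\in\mS$, because $\sum_i(2j_i+z_i)=|E|+|E'|\le2t$. The $i$th term of the last sum is at least $g_i(s_i)$. Indeed, $g_i(s_i)=0$ if $s_i=a_i$, and otherwise $j_i\le\lfloor s_i/2\rfloor$ and $j_i+z_i\le s_i$. There are finitely many scenarios, so $\chi(\mF)\le|\mB|^{n-G+o(1)}$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every simple 2-level network $\mN=([a_1,\dots,a_r],[b_1,\dots,b_r])$ and every $t\ge1$,
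\[
\Csep(\mN,\mU_S,t)=\min_{s\in\mS}\ \sum_{i=1}^r\min\bigl\{a_i-s_i,\ \beta_i(a_i-\lfloor s_i/2\rfloor)\bigr\}.
\]
The rates of the metrics $d_m$ of Definition~\ref{def:dm} converge to this value.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives $\Csep\le G$, and Lemma~\ref{lem:lower} gives $G\le\Gamma$. Both assertions now follow from Theorem~\ref{thm:universal}.
\end{proof}

The formula bounds what joint design can gain.

\begin{corollary}
\label{cor:half}
For every simple 2-level network with $\mU=\mU_S$ and every alphabet,
\[
\CC_1\le\min\{2\,\Csep,\ \Csep+t\}.
\]
\end{corollary}
\begin{proof}
For $0\le k\le a_i$, the number $\beta_i(a_i-\lfloor k/2\rfloor)$ is at least $\frac12\min\{a_i,b_i\}$, and at least $\min\{a_i,b_i\}-k/2$. Hence $g_i(k)$ is at least $\frac12\min\{a_i-k,b_i\}$, and at least $\min\{a_i-k,b_i\}-k/2$. Summing over $i$ gives $\Csep\ge\max\{\Sigma/2,\Sigma-t\}$, and~\eqref{eq:singleton} applies.
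\end{proof}

It also yields a criterion, in the exact sense of Definition~\ref{def:sep}, for the whole class of translation-invariant metrics.

\begin{corollary}
Let $\mN$ be a simple 2-level network. The following are equivalent.
\begin{enumerate}
\item For infinitely many alphabet sizes, $(\mN,\mA,\mU_S,t)$ is separable with respect to some translation-invariant metric.
\item The minimum in~\eqref{eq:tr} is attained at some $s$ with $s_i\in\{0,a_i\}$ whenever $b_i<a_i$.
\end{enumerate}
If these conditions fail, then $\Ctr<\Csep$.
\end{corollary}
\begin{proof}
For $0\le k\le a_i$ we have $\beta_i(a_i-k)\le g_i(k)\le\min\{a_i-k,b_i\}$. All three numbers are equal if $b_i\ge a_i$ or $k\in\{0,a_i\}$. Otherwise the first inequality is strict.

If condition 2 holds, then $\Ctr=\Sigma$. By~\eqref{eq:singleton}, the codes of Theorem~\ref{thm:tr} achieve capacity, and condition 1 follows. If condition 2 fails, then $\sum_ig_i(s_i)>\Ctr$ for every $s\in\mS$, so $\Csep>\Ctr$. By Remark~\ref{rem:alph}, $\CC_1>\Ctr$ for all large alphabets, and Remark~\ref{rem:link} rules out condition 1.
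\end{proof}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Family & Errors & Hamming, rank & $\Ctr$ & $\Csep$ & $\Sigma$\\
\hline\hline
A: $([t,2t],[t,t])$ & $t$ & $0$ & $t/2$ & $t-\frac12\lfloor t/2\rfloor$ & $t$\\ \hline
B: $([1,k+1],[1,k])$ & $1$ & $k-1$ & $k^2/(k+1)$ & $k$ & $k$\\ \hline
C: $([t,t+1],[t,t])$ & $t$ & $0$ & $t/(t+1)$ & $1$ & $1$\\ \hline
D: $([2t,2t],[1,1])$ & $t$ & $0$ & $1$ & $1$ & $1$\\ \hline
E: $([t,t+1],[1,1])$ & $t$ & $0$ & $1/(t+1)$ & $\frac{\lfloor t/2\rfloor+1}{2\lfloor t/2\rfloor+1}$ & $1$\\ \hline
\end{tabular}
\caption{The five families of~\cite{BKR}, with $\mU=\mU_S$. The Hamming and rank values are for $\mA=\F_{q^m}$ with $m\ge n$.}
\label{tab}
\end{table}

\begin{remark}
Table~\ref{tab} evaluates Proposition~\ref{prop:classical}, formula~\eqref{eq:tr} and Theorem~\ref{thm:main}. For the Diamond Network, which is Family B with $k=1$, the three rates are $0$, $1/2$ and $1$. So the standard example for network decoding admits a separate design with no asymptotic loss, but only for metrics that are not translation-invariant.

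The capacity of Family E tends to $1$ as the alphabet grows, by~\cite[Theorem~3.8]{HKKR}. For $t\ge2$ and large alphabets, these networks are therefore not separable with respect to any homogeneous metric. Letting $t\to\infty$ shows that the factor $2$ in Corollary~\ref{cor:half} is best possible, and that no constant factor works for $\Ctr$.
\end{remark}

\section{Conclusions and Future Research Questions}
\label{sec:concl}

We characterized Hamming separability for one terminal and showed that, for two terminals, separability over some alphabet is undecidable. We then determined the best rate of a separate design for simple 2-level networks whose vulnerable edges are the source edges. For deeper networks, Theorem~\ref{thm:universal} reduces the problem to single scenarios but does not give a formula. In particular, the check in Lemma~\ref{lem:lower} requires the checked point to reach the terminal, and we do not know how to chain such checks.

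\begin{enumerate}
\item Is the separable capacity within a constant factor of the capacity for all single-terminal networks with $\mU=\mU_S$?
\end{enumerate}

The metrics $d_m$ show that an asymptotically optimal homogeneous metric need not depend on the network. They are not practical, since their construction lists all maps $\mX\to\mX$ and needs very long packets.

\begin{enumerate}\setcounter{enumi}{1}
\item Can the rates of Theorem~\ref{thm:main} be approached with packets of moderate length and with efficient decoding?
\end{enumerate}

\end{document}
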